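# Pseudo Numerical Methods for Diffusion Models on Rippled Time Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo numerical methods for diffusion models (PNDMs) feed a fixed combination of past noise predictions into the DDIM update. The main version, F-PNDM, uses fourth-order Adams–Bashforth weights but converges only at second order. We ask how much order can be gained by moving only the sampling times. For asymptotically equal time steps, and any smooth schedule whose noise level is not affine in time, the best order of the $k$-step method is exactly $\min(k,5)$. It is attained by moving each of the $N$ times by $O(N^{-3/2})$, independently of the network, and smaller moves leave the order at two. In particular, F-PNDM becomes fourth order with no change to its formulas or cost. The barrier at five already holds for the exact score of a smooth planar density, even when the grid is tuned to the data and the seed. No choice of fixed weights reaches order six.

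## 1 Introduction

Deterministic diffusion samplers such as DDIM (Song et al., 2021) solve an ordinary differential equation (ODE) whose right side is a neural network. Network calls dominate their cost, which makes multi-step methods attractive.

Liu et al. (2022) build such methods from two pieces. The *gradient part* combines the last $k$ noise predictions with classical weights, and the *transfer part* inserts the result into the DDIM update. They find that both S-PNDM ($k=2$) and F-PNDM ($k=4$) are second order. They attribute the loss to the transfer part, and suggest that F-PNDM particularly needs a smooth schedule.

Later work removes the loss by changing the weights at every step, through interpolation (Zhang & Chen, 2023) or learning (Zhao et al., 2026). Other work keeps the solver and optimizes its times numerically (Sabour et al., 2024; Tong et al., 2025). We know of no study of whether the times can change the *order* of a pseudo numerical method. Appendix A.1 covers further related work.

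We show that they can, if they are made slightly rough. A small ripple in the step sizes produces an error of its own. For $k\ge3$, this error can be steered to cancel the error caused by the schedule. But the ripple also makes the iterates oscillate around the exact trajectory. A nonlinear predictor squares this oscillation, and the square cannot be cancelled. Our results are:

- **Higher order from the times alone.** Moves of size $O(N^{-3/2})$ give the $k$-step method order $\min(k,5)$. This size is optimal for $k\ge3$.
- **A matching barrier.** No grid with asymptotically equal time steps gives a higher order.
- **A barrier for all weights.** No fixed linear multi-step gradient part has order six on such grids.

| | DDIM | S-PNDM | $k=3$ | F-PNDM | every $k\ge5$ |
|---|---|---|---|---|---|
| Equal time steps | 1 | 2 | 2 | 2 | 2 |
| Best asymptotically equal steps | 1 | 2 | **3** | **4** | **5** |

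## 2 Background

This section recalls the method and its weights, and then defines convergence order.

### 2.1 Pseudo Numerical Method

Let $t$ run from $0$ to $1$ in the direction of sampling. The transfer part is
$$\phi(x,e,t,t')=\sqrt{\bar\alpha_{t'}/\bar\alpha_t}\,\big(x-\sqrt{1-\bar\alpha_t}\,e\big)+\sqrt{1-\bar\alpha_{t'}}\,e .$$
For real weights $b_0,\dots,b_{k-1}$ with sum one, the method is
$$x_{n+1}=\phi\Big(x_n,\ \sum_{j<k}b_j\,\epsilon_\theta(x_{n-j},t_{n-j}),\ t_n,\ t_{n+1}\Big).\tag{1}$$

Throughout, the noise level $\sigma(t)=\sqrt{(1-\bar\alpha_t)/\bar\alpha_t}$ is smooth and positive on $[0,1]$, satisfies $\sigma'<0$, and is **not affine**. This covers the linear and cosine variance schedules, truncated away from $\sigma=0$ and $\sigma=\infty$. A *predictor* $\epsilon_\theta$ is a smooth function that is Lipschitz in $x$, in any dimension.

### 2.2 Multi-Step Weights

Let $z$ act on sequences by $(za)_n=a_{n+1}$. Put $\Delta=z-1$, $\zeta=1/z$, $w=1-\zeta$ and $\beta(z)=\sum_jb_jz^{-j}$. The weights have *classical order* $q$ if
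$$\beta(e^\xi)=(e^\xi-1)/\xi-\Gamma\xi^q+O(\xi^{q+1}),\qquad\Gamma\ne0 .$$
The $k$-step Adams–Bashforth weights, written AB$k$, are (Hairer et al., 1993)
$$\beta=\sum_{j<k}\gamma_jw^j,\qquad \sum_{j\ge0}\gamma_jw^j=\frac{-w}{(1-w)\log(1-w)}.\tag{2}$$
All $\gamma_j$ are positive, and $q=k$, $\Gamma=\gamma_k$.

### 2.3 Time Grid

A family of grids $0=t_0<\dots<t_N=1$ is *admissible* if
$$\max_n|N(t_{n+1}-t_n)-1|\to0 .$$
Thus the schedule still decides how the steps are distributed over noise levels. The method has *order* $p$ on the family if its final error is $O(N^{-p})$ for every predictor, uniformly over compact sets of seeds. The $k$ starting values are exact unless stated otherwise. We write $h=1/N$, and $c,C$ for positive constants independent of $N$.

## 3 Pseudo Numerical Method on Rippled Grids

We first locate the error of equal time steps. We then construct ripples that change the step size without this error, and join them into a grid. The last subsection gives the optimal order. All proofs are in the appendix.

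### 3.1 Formula Transformation

Following Song et al. (2021), put $y=x/\sqrt{\bar\alpha_t}$. Let $s=S(t)=-\sigma(t)$ and $f(y,s)=-\epsilon_\theta(x,t)$. The target ODE is $y'=f(y,s)$, and (1) becomes
$$y_{n+1}=y_n+h_n\sum_{j<k}b_jf(y_{n-j},s_{n-j}),\qquad s_n=S(t_n),\quad h_n=\Delta s_n.\tag{3}$$
So a PNDM applies equal-step weights to unequal steps. By Gronwall's inequality, (3) is stable: changing $k$ consecutive values by at most $\delta$ changes all later values by at most $C\delta$.

Define
$$M=\frac{\beta}{z-1},\qquad T=\frac{z+1}{2(z-1)},\qquad L=M-T.$$
Then $L$ is a polynomial in $\zeta$. If $q\ge3$, then $L=-w/12+O(w^2)$, and the local error $\tau_n=h_n\sum_jb_jy'(s_{n-j})-y(s_{n+1})+y(s_n)$ satisfies
$$\tau_n=y''(s_n)\,h_n(Lh)_n+O(h^2\omega_n+h^4),\qquad \omega_n=\sum_{j=1}^{k-1}|\Delta h_{n-j}|.\tag{4}$$
Here $Lh$ means $L$ applied to the sequence $(h_n)$. Equation (4) is Taylor's formula, since the coefficient of $y'''$ is a cubic form in the steps that vanishes when they are equal.

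### 3.2 Equal Time Steps

**Property 3.1.** *Let $q\ge3$ and $\max_n|t_n-n/N|=o(N^{-3/2})$. For $f(y,s)=g(s)$, the final error is*
$$-\frac1{12N^2}\int_0^1g'(S)\,S'S''\,dt+o(N^{-2}).$$
*Hence the order is at most two.*

The proof is in Appendix A.2. To see why larger moves can help, add a ripple of frequency $\theta$ and amplitude $A$ to the steps. On average it contributes a positive multiple of $A^2\operatorname{Re}L(e^{i\theta})$ to $h_n(Lh)_n$. The schedule contributes order $h^3$, so the two are comparable when $A\approx h^{3/2}$. For F-PNDM,
$$\operatorname{Re}L(e^{i\theta})=\tfrac16(1-\cos\theta)^2(9\cos\theta+4),$$
which takes both signs. Higher order requires several such cancellations at once.

### 3.3 Changing the Step Size

In Sections 3.3–3.5 we use AB$k$ with $k\ge3$, and put $p=\min(k,5)$. Consider the rescaled nodes
$$X_n=n+\kappa\max(n,0)+v_n\quad(n\in\mathbb Z),\qquad\eta=\Delta X,$$
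where the *ripple* $v$ has finite support. The step changes from $1$ to $1+\kappa$. For sequences $A$ that vanish far to the left, and for $2\le m\le p$, define
$$(IA)_n=\sum_{i<n}\eta_i(\beta A)_i,\qquad (D_m)_n=\sum_{i<n}\Big(\frac{\eta\,\beta(X^{m-1})}{(m-1)!}-\frac{\Delta(X^m)}{m!}\Big)_i .$$
A *word* is a sequence $IX^{a_1}\cdots IX^{a_r}D_m$ with $r,a_i\ge0$. Its *degree* is $m+\sum_i(a_i+1)$. Words are the Taylor coefficients of the linearized error.

On equal steps, AB$k$ integrates polynomials of degree below $k$ exactly. So a word of degree at most $p$ vanishes to the left of $\{0\}\cup\operatorname{supp}v$. Starting $pk$ places to the right of this set, it is a polynomial in $X_n$, and $I$ acts on these polynomials as an antiderivative. We call the constant term the *defect* $[A]$. The other coefficients are linear combinations of defects of lower degree. Each defect is a polynomial in $(v,\kappa)$ that vanishes at zero.

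**Property 3.2.** *There is $n_0$ such that every sufficiently small $\kappa$, of either sign, admits a ripple $v(\kappa)$ with these properties:*

1. *It is supported in $[-n_0,n_0]$, and $|v(\kappa)|\le C\sqrt{|\kappa|}$.*
2. *All defects of degree below $p$ vanish.*
3. *All defects of degree $p$ are $O(|\kappa|)$.*

The proof is in Appendix A.5. It rests on the following fact about the weights.

### 3.4 Gradient Part

Most combinations of defects can be adjusted by translating a ripple. Up to degree four, those that cannot are spanned by
$$q_1=[D_2],\quad q_2=[D_3]+[ID_2],\quad q_3=[D_4]+[ID_3]+[IID_2],\quad q_4=[IXD_2]+[IID_2].$$
We need the first $d$ of them, where $d=1,2,4$ for $p=3,4,5$. Let a dot denote $z\,d/dz$. Appendix A.3 shows that their quadratic parts have the Fourier symbols
$$F_1=L,\qquad F_2=\dot M+M^2,\qquad F_3=\tfrac12\dot F_2+MF_2,\qquad F_4=L\big(F_2+TL+\tfrac14\big).$$
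A combination with a fixed sign could obstruct the cancellation. Appendix A.4 shows that there is none.

**Property 3.3.** *Let $k\ge3$ and $a_1,\dots,a_d\in\mathbb R$. If $\operatorname{Re}\sum_{i\le d}a_iF_i\ge0$ on the unit circle, then all $a_i$ vanish.*

### 3.5 Algorithm

**Algorithm 1 (rippled grid).**

1. Split the steps into groups of $m_0=2(n_0+(p+2)k)$, merging any remainder into the last group.
2. Interpolate $n\mapsto S(n/N)$ linearly on each group. Let $H_i$ be the slope on group $i$.
3. Around the node between groups $i$ and $i+1$, add the ripple $H_i\,v(H_{i+1}/H_i-1)$.
4. Call the resulting nodes $s_n$, and run (1) at the times $t_n=S^{-1}(s_n)$.

The grid depends only on $k$, $N$ and the schedule.

### 3.6 Convergence Order

**Property 3.4.** *For AB$k$ with $k\ge3$, Algorithm 1 gives admissible grids with $|t_n-n/N|\le CN^{-3/2}$ on which the method has order $\min(k,5)$. Starting errors of size $O(N^{-5})$ are allowed.*

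The pseudo Runge–Kutta start of Liu et al. is this accurate when each intermediate time is placed at the midpoint in $\sigma$. It is then the classical fourth-order Runge–Kutta method for $y'=f$.

**Property 3.5.**

*(a) There are a smooth positive data density on $\mathbb R^2$ and a seed such that, with the exact noise predictor, for every AB$k$ with $k\ge3$ and every admissible family,*
$$\liminf_{N\to\infty}N^5|y_N-y(s_N)|>0 .$$
*The mean error over a Gaussian seed is at least $c_\delta N^{-5-\delta}$ for every $\delta>0$ and large $N$.*

*(b) No weights exceed their classical order on an admissible family.*

*(c) No weights have order six on an admissible family.*

The proofs are in Appendices A.6–A.8. For $k=1,2$, equal time steps already give order $k$. Therefore **the optimal order of the $k$-step PNDM is $\min(k,5)$ for every $k$.**

## 4 Discussion

The second-order behavior of F-PNDM can be removed by an asymptotically negligible change of its times, and this remedy stops exactly at order five. The results concern exact asymptotic rates. We ran no experiments, we have not estimated $n_0$, and the construction needs a network that accepts real-valued times. We make no claim about image quality at a few dozen steps.

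Three questions remain: 1) Find the shortest ripples for F-PNDM. 2) Determine the best order with large step ratios, where the positive weights used in Appendix A.7 can turn negative. 3) Decide whether other fixed weights reach a fractional order between five and six.

## References

- A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.
- J. Altschuler and P. Parrilo. Acceleration by stepsize hedging I: Multi-step descent and the silver stepsize schedule. arXiv, 2023.
- J. Donelson and E. Hansen. Cyclic composite multistep predictor-corrector methods. *SIAM J. Numer. Anal.*, 1971.
- J. George, S. Jung and N. Mangan. Walking into the complex plane to "order" better time integrators. arXiv:2110.04402, 2021.
- E. Hairer, S. Nørsett and G. Wanner. *Solving Ordinary Differential Equations I*. Springer, 1993.
- J. Kraaijevanger. Contractivity of Runge–Kutta methods. *BIT*, 1991.
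- H.-O. Kreiss et al. Supra-convergent schemes on irregular grids. *Math. Comp.*, 1986.
- L. Liu, Y. Ren, Z. Lin and Z. Zhao. Pseudo numerical methods for diffusion models on manifolds. *ICLR*, 2022.
- A. Sabour, S. Fidler and K. Kreis. Align your steps. *ICML*, 2024.
- J. Song, C. Meng and S. Ermon. Denoising diffusion implicit models. *ICLR*, 2021.
- V. Tong et al. Learning to discretize denoising diffusion ODEs. *ICLR*, 2025.
- H. Yoshida. Construction of higher order symplectic integrators. *Phys. Lett. A*, 1990.
- Q. Zhang and Y. Chen. Fast sampling of diffusion models with exponential integrator. *ICLR*, 2023.
- T. Zhao et al. DyWeight: Dynamic gradient weighting for few-step diffusion sampling. arXiv:2603.11607, 2026.

## A Appendix

### A.1 Related Work

The mismatch between fixed weights and nonuniform steps is known; see Zhao et al. (2026). Step-dependent weights, as in Zhang & Chen (2023), can have any order and are outside our barrier. For the fixed-weight method (1), the best previous order that we know is the order two of Liu et al. (2022).

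Step patterns have raised orders elsewhere. Yoshida (1990) uses negative steps. George et al. (2021) use complex steps and show that real steps cannot help Euler's method. Donelson & Hansen (1971) cycle through different formulas. Our steps are positive, their consecutive ratios tend to one, and the formula is fixed. Cancellation across steps also underlies supraconvergence (Kreiss et al., 1986) and the silver step sizes of Altschuler & Parrilo (2023).

Two proof ideas are borrowed. Solving a degenerate equation through its quadratic part is standard in control theory (Agrachev & Sachkov, 2004). A sum of squared stage errors is what limits explicit Runge–Kutta methods with positive weights to order four (Kraaijevanger, 1991). Our barrier adds an estimate showing that a changing step size forces such a sum to be large.

### A.2 Proof of Property 3.1

The error is $\sum_n\tau_n$, and the remainders in (4) sum to $o(h^{5/2})$. Write $h_n=\bar h_n+u_n$, where $\bar h_n$ comes from equal times and $u_n=o(h^{3/2})$. Replacing $g'(s_n)$ by $g'(S(n/N))$ changes the sum by $o(h^3)$.

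Since $(L\bar h)_n=-h^2S''(n/N)/12+O(h^3)$, the terms $g'\bar h\,L\bar h$ give the stated integral. The terms $g'u\,Lu$ and $g'u\,L\bar h$ sum to $o(h^2)$. Since $L$ contains the factor $w$, summation by parts bounds the sum of $g'\bar h\,Lu$ by $o(h^{5/2})$. Choosing $g'\circ S=S''$ makes the integral nonzero. ∎

### A.3 Quadratic Parts of the Defects

In this subsection $\kappa=0$ and $u=\Delta v$.

**Translation.** Moving $v$ by $a$ places replaces $X$ by $X+a$, up to a shift of index. We obtain the new defects by expanding the powers of $X+a$ and evaluating the old polynomials at $-a$. So the defects transform by a matrix polynomial in $a$. Up to degree four this matrix is $e^{aG}$, where $G$ maps
$$\big([D_2],[D_3],[ID_2],[D_4],[ID_3],[IXD_2],[IID_2]\big)$$
to
$$\big(0,\ [D_2],\ -[D_2],\ [D_3],\ [ID_2]-[D_3],\ [ID_2],\ -[ID_2]\big).$$
On the defects of degree below $p$, the functionals $\ell$ with $\ell G=0$ are spanned by $q_1,\dots,q_d$.

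The linear part of a defect, evaluated on a unit impulse at $a$, is thus a polynomial in $a$. Fix a large $r$, and let $V$ be the space of $r$-th differences of finitely supported sequences. On $V$, all defects of degree at most $p$ have zero linear part. The corresponding words therefore have finitely supported linear parts. For $v\in V$, we claim that the quadratic part of $q_i$ is
$$\langle u,F_i(z)u\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\operatorname{Re}F_i(e^{i\theta})\,|\hat u(\theta)|^2d\theta.\tag{5}$$
We take $r$ large enough that all divisions of $u$ by powers of $z-1$ below preserve finite support.

**The first three symbols.** Work with formal series modulo $\lambda^{p+1}$. The sequence
$$Y=e^{\lambda X}+\sum_{m=2}^p\lambda^m(D_m+ID_{m-1}+\dots+I^{m-2}D_2)$$
solves $\Delta Y=\lambda\eta\,\beta Y$. Write $Y_n=e^{\lambda n}\tilde Y_n$. Then $\tilde Y$ equals $1$ far to the left and $\tilde Y_\infty=1+\lambda^2q_1+\lambda^3q_2+\lambda^4q_3+\cdots$ far to the right. It satisfies
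$$K(z)\tilde Y=\lambda u\,\beta(e^\lambda z)\tilde Y,\qquad K(z)=e^\lambda z-1-\lambda\beta(e^\lambda z).$$
The classical order gives $K(1)=0$, and $\dot K(1)=\beta(e^\lambda)$ modulo $\lambda^p$. So the left side sums over $n$ to $\beta(e^\lambda)(\tilde Y_\infty-1)$. The linear part of $\tilde Y$ is $\lambda\beta(e^\lambda)K^{-1}u$. Hence the quadratic part of $\tilde Y_\infty$ is
$$\lambda^2\Big\langle u,\frac{M(e^\lambda z)}{1-\lambda M(e^\lambda z)}u\Big\rangle=\lambda^2\big\langle u,(M+\lambda F_2+\lambda^2F_3+\cdots)u\big\rangle .$$
Since $T$ is skew, we may replace the first $M$ by $L$.

**The fourth symbol.** Put $D=D_2$, $A=ID$ and $B=I(XD+A)$. Far to the right, $B-XA=q_4$. Let a bar denote the average $(1+z)/2$. We have $\Delta(XA)=\eta\bar A+\bar X\Delta A$ and $\beta A-\bar A=L\Delta A$, so
$$q_4=\sum_n\eta_n\big(\beta(XD)-\bar X\,\beta D+L(\eta\,\beta D)\big)_n .$$
At $v=0$, the operator acting on $D$ is $\dot\beta-\beta/2+L\beta=(z-1)F_2$. We have $F_2=0$ at $z=1$, by (6) below. The quadratic part of $D$ is eventually constant, so it contributes nothing to the sum.

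The linear part of $D$ is $Lv$. Since $\beta=1$ and $L=0$ at $z=1$, the remaining quadratic terms are
$$\langle u,F_2Lu\rangle+\langle v,Lv\rangle-\langle\bar v,\beta Lv\rangle=\big\langle u,\big(F_2+\tfrac14-T^2+TM\big)Lu\big\rangle=\langle u,F_4u\rangle .$$
This proves (5).

### A.4 Proof of Property 3.3

Put $a_i=0$ for $i>d$, $F=\sum a_iF_i$, $z=e^\xi$, and $\nu=(1-\zeta)/(1+\zeta)=\tanh(\xi/2)$. We have $T=1/(2\nu)$ and $M=1/\xi-\gamma_k\xi^{k-1}+O(\xi^k)$. With $k'=\min(k-1,5)$, this gives
$$\begin{aligned}F_1&=-\tfrac{\nu}6-\tfrac{2\nu^3}{45}+O(\nu^{k'}),&F_2&=-(k+1)\gamma_k(2\nu)^{k-2}+O(\nu^{k-1}),\\F_4&=-\tfrac{\nu}{36}-\tfrac{\nu^3}{270}+O(\nu^{k'}),&F_3&=-\tfrac{k(k+1)}2\gamma_k(2\nu)^{k-3}+O(\nu^{k-2}).\end{aligned}\tag{6}$$
Thus the $F_i$ have no pole at $\zeta=1$, and they are real polynomials in $\zeta$. From $M=b_0\zeta+O(\zeta^2)$ and $T=\frac12+\zeta+O(\zeta^2)$,
$$F=-\tfrac12a_1+\Big((b_0-1)a_1-b_0a_2+\tfrac{b_0}2a_3+\tfrac{b_0+2}4a_4\Big)\zeta+O(\zeta^2).\tag{7}$$

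For $0<\nu\le1$, Poisson's formula reads
$$\frac F\nu=\frac1{2\pi}\int_{-\pi}^\pi\frac{\operatorname{Re}F(e^{i\theta})}{\sin^2(\theta/2)+\nu^2\cos^2(\theta/2)}\,d\theta .$$
So $F/\nu$ is nonnegative and nonincreasing. Comparing $\nu\to0$ with $\nu=1$ gives $-a_1/6-a_4/36\ge-a_1/2\ge0$, that is,
$$a_4\le12a_1\le0.$$
If $a_1=0$, then $\operatorname{Re}F$ has mean zero, so $F\equiv0$. The remaining $F_i$ vanish to different orders in (6), so all $a_i=0$.

Suppose instead that $a_1<0$. Then $a_4<0$, which is impossible for $k=3,4$. For $k\ge7$,
$$F/\nu=\text{const}+\big(\tfrac2{45}|a_1|+\tfrac1{270}|a_4|\big)\nu^2+O(\nu^3)$$
increases near zero, which is also impossible.

For $k=5,6$, monotonicity near zero and (6) force $a_3\ge0$. Here $b_0$ is $1901/720$ or $4277/1440$, so $2.5<b_0<3$. Integrating $(1+\cos\theta)\operatorname{Re}F\ge0$ and using (7) gives
$$a_2\le\big(1-\tfrac2{b_0}\big)a_1+\tfrac12a_3+\big(\tfrac14+\tfrac1{2b_0}\big)a_4\le0.2a_1+0.5a_3+0.4a_4 .$$
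At $z=e^{i\pi/3}$ we have $w=e^{i\pi/3}$ and $T=-i\sqrt3/2$. Equation (2) gives these rounded values:

| $k$ | $M$ | $\dot M$ | $\operatorname{Re}\ddot M$ | $\operatorname{Re}(F_1,F_2,F_3,F_4)$ |
|---|---|---|---|---|
| 5 | $0.1799-0.6724i$ | $1.5326-1.2040i$ | $-4.7535$ | $(0.18,\ 1.11,\ -3.68,\ 0.59)$ |
| 6 | $-0.1500-0.6724i$ | $2.5222-0.0613i$ | $-5.0833$ | $(-0.15,\ 2.09,\ -3.18,\ -0.43)$ |

Inserting the bound on $a_2$ gives $\operatorname{Re}F\le0.2a_1-2a_3+0.3a_4<0$ in both rows, a contradiction. ∎

### A.5 Proof of Property 3.2

For $v\in V$, let $Q(v)$ be the quadratic part, at $\kappa=0$, of the vector of defects of degree below $p$.

**Distant ripples add.** Suppose $v'$ lies far to the right of $v$, and consider $av+a'v'$. In the gap between them, every word is $O(a^2)$, because its linear part has ended. Later values depend on $a$ only through the values in the gap. So there is no $aa'$ term, and $Q(av+a'v')=a^2Q(v)+a'^2Q(v')$.

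**Distant ripples positively span.** Within $V$, the weight $|\hat u|^2$ can be concentrated near any pair $\pm\theta\ne0$. By (5) and Property 3.3, the values of $(q_1,\dots,q_d)\circ Q$ lie in no closed half-space through zero. Choose $v^1,\dots,v^m$ whose values positively span $\mathbb R^d$. Take all translates of $v^i$ by $a=K_0(jm+i)$, $j\ge0$, with $K_0$ so large that they are mutually distant.

Suppose a functional $\ell\ne0$ is nonnegative on all their values $e^{aG}Q(v^i)$. Let $\ell G^\mu$ be the last nonzero term of $\ell,\ell G,\ell G^2,\dots$. Dividing by $a^\mu$ and letting $j\to\infty$ gives $\ell G^\mu Q(v^i)\ge0$ for all $i$. But $\ell G^\mu$ is a nonzero combination of $q_1,\dots,q_d$, a contradiction. Hence finitely many of the translates, say $\tilde v^i$, have values $Q(\tilde v^i)$ that positively span the whole defect space.

**Solving exactly.** Put $v=\sqrt{|\kappa|}\sum_ia_i\tilde v^i$. The defect vector divided by $|\kappa|$ is
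$$\pm g+\sum_ia_i^2Q(\tilde v^i)+\sqrt{|\kappa|}\,P_\pm\big(a,\sqrt{|\kappa|}\big),$$
where $g$ is fixed, $P_\pm$ is polynomial and $\pm$ is the sign of $\kappa$. At $\kappa=0$ this has a zero with all $a_i>0$, and its derivative in $a$ there is onto. The implicit function theorem gives bounded solutions for small $|\kappa|$. Defects of degree $p$ have no linear term in $v\in V$, so they are $O(|\kappa|)$. ∎

### A.6 Proof of Property 3.4

Each $\kappa=H_{i+1}/H_i-1$ is $O(h)$. Interpolation moves the nodes by $O(h^2)$, and the ripples move them by $O(h^{3/2})$. This proves the bound on $t_n$ and admissibility.

Consider the $m_0$ steps centered at a node $s_*$ between two groups. Up to a shift of index, their nodes are $s_*+HX_n$ with $H=H_i$. Start this block from $k$ exact values. Taylor expansion gives
$$\tau_n=\sum_{m=2}^pH^my^{(m)}(s_*)(\Delta D_m)_n+O(h^{p+1}).$$
All words are $O(\sqrt h)$ on the block, so the error $e_n$ is $O(h^{5/2})$ there. With $J(s)=\partial_yf(y(s),s)$, we get
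$$\Delta e=H\eta\,\beta(Je)+\tau+O(h^6).$$
Expanding $J$ at $s_*$ and iterating yields, since $p\le5$,
$$e_n=\sum_{\deg A\le p}H^{\deg A}A_n\,c_A+O(h^{p+1}),$$
with bounded vectors $c_A$. At the last $k$ nodes of the block, Property 3.2 makes the words of degree below $p$ zero and those of degree $p$ of size $O(h)$. So the block ends with error $O(h^{p+1})$.

The $O(1)$ steps outside the blocks are equally spaced and obey the same bound. Summing over $O(N)$ blocks by stability gives $O(h^p)$. Stability also covers the starting errors. ∎

### A.7 Proof of Property 3.5

Write $e_n=y_n-y(s_n)$. On admissible grids, $\Delta h_n=o(h)$ uniformly. For $q\ge3$, equation (4) and stability then give $\tau_n=o(h^2)$, $e_n=o(h)$ and $\Delta e_n=o(h^2)$.

Fix a closed interval $\mathcal J\subset(0,1)$ on which $S'$ is not constant, and put $E^2=\sum_{n/N\in\mathcal J}|e_n|^2$.

**Property A.1.** *Let $q\ge3$, and suppose the first coordinate of $y''$ never vanishes. Then $E/h^{5/2}\to\infty$. For AB$k$, moreover, $\liminf E/h^2>0$.*

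*Proof.* Let $a_n$ be the first coordinate of $y''(s_n)$. Equations (3) and (4) give
$$(Lh)_n=\frac{\Delta e_{n,1}}{a_nh_n}+O\Big(\sum_{j<k}|e_{n-j}|+h\omega_n+h^3\Big).\tag{8}$$
Take two intervals in the interior of $\mathcal J$ on which the ranges of $S'$ are separated. They contain points $m/N$ and $m'/N$, respectively, with $|e_m|,|e_{m'}|\le C\sqrt h\,E$.

Sum (8) between $m$ and $m'$. The left side is $-(h_{m'}-h_m)/12+o(h)$, whose modulus is at least $ch$. On the right, sum by parts and use $|\Delta(1/(a_nh_n))|\le C(1+h^{-2}|\Delta h_n|)$. With $\ell^2$ norms over $n/N\in\mathcal J$, Cauchy–Schwarz gives
$$ch\le h^{-2}E\,\|\Delta h\|+h^{-1/2}E.\tag{9}$$
Since $\|\Delta h\|=o(\sqrt h)$, the first claim follows.

For AB$k$, Appendix A.8 shows that $L/w$ has no zero on the unit circle. Apply Parseval's identity to $\Delta h$ cut off to $\mathcal J$. The $O(1)$ terms near its ends contribute $o(h)$. Using (8) for the others,
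$$\|\Delta h\|\le C\|Lh\|+o(h)\le CE/h+o(h).$$
Now (9) reads $c\le C(E/h^2)^2+o(1)\,E/h^2$, which proves the second claim. ∎

**The data for (a).** Let $\mathrm{He}_j$ be the probabilists' Hermite polynomials, and let $\rho>0$ be a zero of $\mathrm{He}_5$. For $(u,v)\in\mathbb R^2$, put
$$P_5=\mathrm{He}_4(u)\,v+\alpha\,\mathrm{He}_2(u)\mathrm{He}_3(v)+\alpha'\mathrm{He}_5(v),\qquad P_6=\mathrm{He}_6(u)+\mathrm{He}_6(v).$$
Choose $\alpha,\alpha'$ so that
$$\partial_vP_5(u,0)=\mathrm{He}_4(u)-3\alpha\,\mathrm{He}_2(u)+15\alpha'=(u^2-\rho^2)^2.$$
For small $\delta_0>0$, the standard Gaussian density times $1+\delta_0(P_5+P_6)$ is a positive probability density.

With $r=(1+\sigma^2)^{-1/2}$, adding noise of level $\sigma$ turns it into the $\mathcal N(0,r^{-2}I)$ density times
$$Z=1+\delta_0\big(r^5P_5(ry)+r^6P_6(ry)\big).$$
The exact predictor gives $f=-\sigma r^2y+\sigma\nabla Z/Z$. This is smooth and Lipschitz in $y$, because $Z\asymp1+|y|^6$.

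Since $\nabla Z=0$ at $(\rho/r,0)$, the curve $y(s)=(\rho/r,0)$ is a trajectory. We take its initial point as the seed. Along it, $y''=(\rho r^3,0)$. On the first axis,
$$f_2(u,0,s)=\sigma\delta_0r^{10}(u+\rho/r)^2(u-\rho/r)^2/Z .$$
Writing $e_n=(u_n,v_n)$, we therefore have
$$\Delta v_n=h_n\big(\beta(\mu u^2+gv)\big)_n,\qquad c\le\mu_n\le C,\quad|g_n|\le C.\tag{10}$$

**Proof of (a).** Set $\psi_{N-1}=1$, and define backwards
$$W_n=\sum_{j<k,\ n+j<N}b_jh_{n+j}\psi_{n+j},\qquad\psi_{n-1}=\psi_n+g_nW_n .$$
Multiplying (10) by $\psi_n$ and summing gives
$$v_N=\sum_{n=k}^{N-1}W_n\mu_nu_n^2.\tag{11}$$
By induction $\psi_{n-1}/\psi_n=1+O(h)$, so $c\le\psi_n\le C$. Admissibility and $\sum b_j=1$ then give $W_n=(1+o(1))h_n\psi_n\ge ch$ for $n\le N-k$. The other $W_n$ are $O(h)$.

Suppose $e_N=o(h^5)$ along a subsequence. Since $\Delta e_n=o(h^2)$, the last $k$ terms of (11) are $o(h^5)$. Hence $\sum u_n^2=o(h^4)$. Gronwall's inequality in (10) then gives $\max|v_n|=o(h^5)$. So $E=o(h^2)$, contrary to Property A.1.

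For the mean error, differentiate (3) with respect to the seed. Gronwall's inequality bounds each derivative of $e_N$ uniformly in $N$, on a disc around our seed. Interpolation gives $\|e_N\|_\infty\le C_m\|e_N\|_{L^1}^{m/(m+2)}$ on this disc, for every $m$. The Gaussian density is bounded below there, so the claim follows. ∎

**Proof of (b).** Take $f=\lambda y$. The ratios $r_n=y_{n+1}/y_n$ satisfy
$$r_n=1+\lambda h_n\sum_jb_j(r_{n-1}\cdots r_{n-j})^{-1}.$$
For complex $|\lambda|\le c/h$, induction gives $|r_n-1|\le\frac12$. So the coefficient of $\lambda^m$ in $\log r_n$ is at most $(Ch)^m$ in modulus.

For $n\ge mk$, this coefficient is a fixed form of degree $m$ in $h_n,\dots,h_{n-mk}$. For $m=q+1$ and equal steps, it is $-\Gamma h_n^{q+1}$. On an admissible grid it is therefore $-(\Gamma+o(1))h_n^{q+1}$.

Thus, for bounded $\lambda$, $\log(y_N/y(s_N))$ is within $O(h^{q+1})$ of a polynomial in $\lambda$ of degree $q+1$ whose leading coefficient has modulus at least $ch^q$. By interpolation, this cannot be $o(h^q)$ at all of $\lambda=0,\dots,q+1$. ∎

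**Proof of (c).** By (b), we may assume $q\ge3$. Take
$$f(u,v,s)=\big(s,\ \chi(s)(u-s^2/2)^2\big),$$
cut off away from the solution $(s^2/2,0)$. Here $\chi\ge0$ is smooth, equals one near $S(\mathcal J)$, and vanishes near both endpoints. Equation (11) holds with $\psi=1$ and $\mu_n=\chi(s_n)$. Hence $v_N\ge ch\sum_{n/N\in\mathcal J}u_n^2$. Property A.1, applied to the first coordinate alone, gives $v_N/h^6\to\infty$. ∎

### A.8 Zeros on the Unit Circle

**Property A.2.** *For AB$k$ with $k\ge3$, the polynomial $L/w$ has no zero with $|z|=1$.*

*Proof.* Its value at $z=1$ is $-1/12$. At any other zero, $\beta(z)=(1+z)/2$. This excludes $z=-1$, since $\beta(-1)>0$. For $k=4$ we have $L/w=-(2+w+9w^2)/24$. Its zeros have $\operatorname{Re}w<0$, whereas $\operatorname{Re}w\ge0$ on the circle.

For the other $k$ we argue 2-adically. A zero $z\ne\pm1$ on the circle is algebraic, and $1/z=\bar z$ is also a zero. Embed $\mathbb Q(z)$ in $\overline{\mathbb Q}_2$, with $\operatorname{val}2=1$. Put
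$$x=\tfrac12(1-1/z),\qquad x'=\tfrac12(1-z)=-zx,\qquad c_j=2^j\gamma_j.$$

*The coefficients.* Let $\Lambda(x)=\sum_{i\ge0}(2x)^i/(i+1)=-\log(1-2x)/(2x)$. The 2-adic logarithm of $-1$ is zero, so $\Lambda(1)=0$. The $j$-th coefficient of $\Lambda/(1-x)$ is therefore $-\sum_{i>j}2^i/(i+1)$. It has valuation at least $j/2$, since $i-\operatorname{val}(i+1)\ge(i-1)/2$.

This bound is preserved by products and by inverting series with constant term one. So, by (2),
$$U(x):=(1-x)\sum_{j\ge0}c_jx^j=\frac{1-x}{(1-2x)\Lambda(x)}$$
has $U_0=1$ and $\operatorname{val}U_j\ge j/2$. In particular, $U(1)$ and all $c_j=\sum_{i\le j}U_i$ are units.

*The zeros.* The equation $\beta=(1+z)/2$ reads $(1-2x)\sum_{j<k}c_jx^j=1-x$. Since $c_0=c_1=1$, both $1/x$ and $1/x'$ are roots of
$$\sum_{j=2}^{k-1}(c_j-2c_{j-1})Y^{k-j}-2c_{k-1}.$$
By its Newton polygon, one root has valuation one and all others are units. Our two roots are distinct and sum to $2$, so both are units. Thus $\operatorname{val}(z-1)=1$.

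*The contradiction.* Truncating the series for $U$ gives
$$(1-x)\beta=U(x)-U(1)x^k+\sum_{j>k}U_j(x^k-x^j).$$
The left side is $(1+z)^2/(4z)$, and $U(x)=(z-1/z)/(2\log z)$. Both are unchanged by $z\mapsto1/z$. Subtract the same identity for $x'$, and note that $1-x$ and $1-x'$ both have valuation $\operatorname{val}(1+z)-1$. We obtain
$$\operatorname{val}\big(1-(-z)^k\big)\ge\operatorname{val}(1+z)-1+\tfrac{k+1}2 .$$

The left side equals $\operatorname{val}(1+z)+\operatorname{val}k$. For odd $k$, this holds because $(1+z^k)/(1+z)$ is a unit. For even $k$, it follows from the binomial expansion of $(z^2)^{k/2}$, since $\operatorname{val}(z^2-1)=1+\operatorname{val}(1+z)\ge2$.

Hence $\operatorname{val}k\ge(k-1)/2$. The only such $k\ge3$ is $k=4$, which was settled above. ∎
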